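# Exact Pignistic Rates on Three Frames Certify Every Finite Possibility Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois, Prade and Smets turn the betting rates of an agent into a possibility distribution by selecting the least committed belief function that explains them. Any rates can be explained in this way, so the experiment cannot test whether the agent's beliefs are possibilistic. We determine how many betting frames such a test needs. The agent holds a normalized belief function on a set of $n\ge3$ elements and bets by the pignistic transformation. Betting frames are refinements of this set.

For exact rates, it is shown that three explicit frames, fixed in advance, yield the same possibility distribution if and only if the belief function is consonant, in which case they determine it. Any two fixed frames can agree on a possibility measure that misses the plausibility of some event by at least $1-2/\sqrt n$. Two frames do suffice when the second is chosen after the first bets.

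For rates that match a proposed possibility measure only within $\varepsilon$, the original bets and two more, on a fully possible element, confirm it within $25\sqrt\varepsilon$ in normalized Hamming transport distance. A guarantee independent of $n$ is impossible with the original set and only one further frame. With fixed frames it takes $\Theta(n)$ of them.

## 1 Introduction

A numerical theory of belief needs an experiment that gives its numbers a meaning. For possibility theory, Dubois, Prade and Smets (2001, 2008) obtain one from the transferable belief model (Smets & Kennes, 1994). A source holds a belief function on a finite set $\Omega$ and announces its pignistic betting rates. Among the belief functions with these rates, the least committed one, in the sense of commonality or of expected cardinality, is consonant. It therefore defines a possibility distribution.

This gives a cautious description of any source. It leaves open whether the description is also correct. Every probability on $\Omega$ is the pignistic transform of a consonant belief function, so no answer of the source can contradict consonance. In particular, a source that knows nothing bets like one that knows the outcome to be uniformly random.

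More can be learned by changing the betting frame. Smets and Kennes (1994) use several frames to assess general belief functions. Wilson (1993) shows that deciding by the pignistic probabilities of all refinements is equivalent to the usual approach by lower and upper expectations. These probabilities are weighted Shapley values, whose relation to the core was established by Monderer, Samet and Shapley (1992). Giang (2016) characterizes subjective possibility in another setting, by axioms on an entire preference relation. As far as we know, the number of frames needed to establish consonance has not been studied. Assessing the whole belief function first is expensive: a refinement provides $n-1$ numbers, where $n=|\Omega|$, and there are $2^n-2$ unknowns.

The purpose of this paper is to find that number. We look for frames on which the rates of a possibility measure distinguish it from *every* other belief function, consonant or not. The set $\Omega$ itself is one of the frames. The others are either *fixed* in advance or *tailored* to the possibility measure under test. We consider both exact rates and approximate rates, and in the second case we ask for a guarantee that does not deteriorate with $n$. For $n\ge3$, the least numbers of frames are as follows.

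| | Tailored frames | Fixed frames |
|---|---|---|
| Exact rates | 2 | 3 |
| Approximate rates, uniformly in $n$ | 3 | $\Theta(n)$ |

Throughout, frames are refinements of $\Omega$, so that each of them allows bets on all events of $\Omega$. The lower bounds make no claim about other kinds of frames.

The question has an analogue in quantum tomography. There, five measurement bases distinguish a pure state from all states, whether the bases are adaptive (Goyeneche et al., 2015) or fixed (Carmeli et al., 2016). Those results are not used here. Techniques borrowed from elsewhere are credited where they appear.

## 2 Subjective possibility on several frames

### 2.1 Beliefs and betting frames

Let $\Omega=\{1,\dots,n\}$ with $n\ge3$, and let $C_s=\{1,\dots,s\}$. A basic belief assignment (bba) $m$ gives nonnegative masses of total 1 to the nonempty subsets of $\Omega$. The sets of positive mass are its focal sets. We often view $m$ as the law of a random set $A$, with expectation $\mathbb E$. Its plausibility function is
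$$pl(B)=\sum_{A\cap B\ne\emptyset}m(A),$$
and we write $pl(i)$ for $pl(\{i\})$. The bba with the single focal set $B$ is denoted $\delta_B$.

A bba is consonant when its focal sets are nested. This holds exactly when $pl$ is a possibility measure, and the bba is then determined by the possibility distribution $\pi(i)=pl(i)$ (Shafer, 1976).

Suppose You question a source that holds $m$. Before asking for its rates, You may split each element $i$ into $k_i$ atoms, between which the source has no evidence. A *frame* is such a vector $k$ of positive integers. Put $k(A)=\sum_{i\in A}k_i$. The pignistic transformation shares the mass of $A$ equally among its $k(A)$ atoms, so the rate of $i$ is
$$P^k(i)=k_i\sum_{A\ni i}\frac{m(A)}{k(A)}.\tag{1}$$
The frame $u=(1,\dots,1)$ is $\Omega$ itself. Multiplying $k$ by a positive constant does not change (1). We also use (1) for mass functions whose total is not 1.

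### 2.2 The elicited possibility distribution

On each frame $k$, every probability $P$ is the rate vector of exactly one consonant bba. This is the bijection of Dubois, Prade and Smets (2001), applied to the refinement.

Explicitly, let $x_i=P(i)/k_i$, label the elements so that $x_1\ge\dots\ge x_n$, and put $x_{n+1}=0$. By (1), the focal sets of a consonant solution must be upper level sets of $x$, and the mass of $C_s$ must be $k(C_s)(x_s-x_{s+1})$. These masses do give the rates $P$. The corresponding possibility distribution is
$$\pi^k(i)=\sum_j k_j\min(x_i,x_j).\tag{2}$$
When $P=P^k$, we call $\pi^k$ the distribution *elicited* on $k$.

### 2.3 The minimum rule across frames

Different frames may elicit different distributions from the same source. Each is an upper bound on the plausibilities of the singletons, so You can safely combine them by the minimum. In the limit this recovers those plausibilities. The inequality below is the singleton case of the least commitment theorem of Dubois, Prade and Smets, and the limit is of the kind used by Wilson (1993).

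**Proposition 2.1** *For every bba and every $i$, $\inf_k\pi^k(i)=pl(i)$.*

**Proof.** With $x_j=P^k(j)/k_j$,
$$pl(i)=\sum_j k_j\sum_{A\supseteq\{i,j\}}\frac{m(A)}{k(A)}\le\sum_jk_j\min(x_i,x_j)=\pi^k(i).$$
If $k_i=L$ and all other weights are 1, then $x_i\le pl(i)/L$. So $\pi^k(i)\le(L+n-1)\,pl(i)/L$, which tends to $pl(i)$. □

### 2.4 Certification

A family of frames *certifies* a bba $m_0$ if no other bba has the same rates as $m_0$ on all these frames.

A consonant source yields its own possibility distribution on every frame. Conversely, suppose all frames of a family elicit the same distribution. Then the consonant bba with that distribution has the same rates as the source on all of them. Hence a family certifies every consonant bba exactly when agreement of the elicited distributions implies that the source is consonant.

One frame is never enough for this, since the bba giving mass $P^k(i)$ to each singleton $\{i\}$ also has the rates $P^k$.

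## 3 Exact betting rates

### 3.1 Three fixed frames

Take a frame $v$, together with $u$ and $u+v$. By the Cauchy–Schwarz inequality, the three rates of an element $i$ show whether all focal sets containing $i$ have the same mean weight $v(A)/|A|$. If distinct sets have distinct means, this detects an element lying in a single focal set. That set can then be removed and the argument repeated. Detecting an isolated item from three moments, and removing such items in turn, are known techniques for data streams (Ganguly, 2007; Goodrich & Mitzenmacher, 2011).

More formally, call a mass function *peelable* if its focal sets can be listed so that each contains an element that lies in none of the earlier ones. Consonant bba's are peelable. So are probabilities and, more generally, the partially consonant bba's of Walley (1987), whose focal sets form chains on disjoint blocks.

**Lemma 3.1** *Let $v^1,\dots,v^e$ be frames such that the vector $(v^s(A)/|A|)_{s\le e}$ determines the nonempty set $A$. Then the frames $u$, $v^s$ and $u+v^s$, for $s\le e$, certify every peelable bba.*

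**Proof.** Let $m$ and $m_0$ be nonnegative mass functions with the same rates on these frames, with $m_0$ peelable. We show $m=m_0$ by induction on the number of focal sets of $m_0$. If there are none, all rates vanish and $m=0$.

Otherwise some element $i$ lies in exactly one focal set $B$ of $m_0$. For $v=v^s$ put
$$g(A)=\frac{|B|^2}{|A|}+\frac{v(B)^2}{v(A)}-\frac{(|B|+v(B))^2}{|A|+v(A)}
=\frac{\big(|B|\,v(A)-|A|\,v(B)\big)^2}{|A|\,v(A)\,(|A|+v(A))}.$$
By (1), $\sum_{A\ni i}m(A)g(A)$ is a linear combination of $P^u(i)$, $P^v(i)$ and $P^{u+v}(i)$. It therefore equals the same sum for $m_0$, which is $m_0(B)g(B)=0$.

Since $g\ge0$, every focal set $A\ni i$ of $m$ satisfies $v(A)/|A|=v(B)/|B|$. This holds for all $s$, so $A=B$. The rate $P^u(i)$ then gives $m(B)=m_0(B)$. Remove this mass from both functions. Their rates still agree and what remains of $m_0$ is peelable, so the induction applies. □

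**Theorem 3.2** *Let $v_i=(n+1)^{i-1}$. The frames $u$, $v$ and $u+v$ certify every peelable bba. In particular, a bba is consonant if and only if*
$$\pi^u=\pi^v=\pi^{u+v},$$
*and this common distribution is then its possibility distribution.*

**Proof.** In base $n+1$, the number $|B|\,v(A)$ has the digit $|B|$ at the positions of $A$ and zero elsewhere. So $|B|\,v(A)=|A|\,v(B)$ implies $A=B$, and Lemma 3.1 applies. The second statement follows from Section 2.4. □

The same three frames thus recognize a Bayesian source, a possibilistic source and a partially consonant one, with no prior assumption on the focal sets.

### 3.2 Two fixed frames

One might expect agreement on two well chosen frames to show that the elicited measure is at least roughly right. In fact the error can be almost as large as possible. This already happens for simple support functions, whose focal sets are $\Omega$ and at most one other set.

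**Theorem 3.3** *For any two frames $k$ and $l$, there are a non-consonant bba $m$ and a simple support function $m_0$ that have the same rates on both frames and satisfy*
$$\max_{B\subseteq\Omega}|pl(B)-pl_0(B)|\ge1-\frac2{\sqrt n}.$$

**Proof.** Rescale so that $k(\Omega)=l(\Omega)=1$. After exchanging $k$ and $l$ if necessary, there is a set $H$ of $\lceil n/2\rceil\ge2$ elements on which $l_j\le k_j$. Its complement $X$ is nonempty. Put $y(A)=(1/k(A),\,1/l(A))$.

Let $J$ be a nonempty subset of $H$. Then $l(J)\le k(J)$. Also $l(X\cup J)\ge k(X\cup J)$, because the complement of $X\cup J$ lies in $H$. So $y(J)$ and $y(X\cup J)$ lie weakly on opposite sides of the diagonal, and we can fix $\alpha_J,\beta_J\ge0$ with
$$\alpha_J\,y(X\cup J)+\beta_J\,y(J)=(1,1).\tag{3}$$
If $k=l$ on $H$, we choose $\alpha_J=k(X\cup J)$ and $\beta_J=0$. All coordinates of $y$ are at least 1, so $e_J=\alpha_J+\beta_J$ lies in $(0,1]$.

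For a partition of $H$ into at least two blocks $J$, let
$$\nu=\sum_J(\alpha_J\delta_{X\cup J}+\beta_J\delta_J),\qquad Z=\sum_Je_J.$$
By (3), the rates of $j\in H$ under $\nu$ are $k_j$ and $l_j$. On each frame the rates add up to $Z$, which gives
$$\sum_J\alpha_J\,y(X\cup J)=(1,1)+(Z-1)\,y(X).\tag{4}$$
By (3) and (4), $\nu$ has the same rates as $\delta_\Omega+(Z-1)\delta_X$ on both frames.

We check that $Z\ge1$. If $k=l$ on $H$, then $Z=\sum_Jk(X\cup J)\ge1$. Otherwise $k(X)<l(X)$. Subtracting the second coordinate of (4) from the first gives $(Z-1)(1/k(X)-1/l(X))\ge0$, so again $Z\ge1$.

Hence
$$m=\nu/Z\qquad\text{and}\qquad m_0=Z^{-1}\delta_\Omega+(1-Z^{-1})\delta_X$$
are bba's with the same rates. Every block $J$ is the trace on $H$ of a focal set of $m$, so $m$ is not consonant.

It remains to choose the partition.

- Suppose $e_{\{j\}}\ge1/\sqrt n$ for all $j\in H$. Take the partition into singletons. Then $Z\ge\sqrt n/2$, so $pl_0(H)=1/Z\le2/\sqrt n$, whereas $pl(H)=1$.
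- Suppose $e=e_{\{j\}}<1/\sqrt n$ for some $j$. Take the blocks $\{j\}$ and $H\setminus\{j\}$. Then $Z\le1+e$, and $pl_0(j)-pl(j)=(1-e)/Z\ge1-2e$. □

For example, take the frames $(1,1,1)$ and $(2,1,1)$. Let $m$ give $3/7$ to each of $\{1,2\}$ and $\{1,3\}$, and $1/14$ to each of $\{2\}$ and $\{3\}$. Both frames elicit the distribution $(1,6/7,6/7)$, although $pl(2)=pl(3)=1/2$.

### 3.3 Two tailored frames

The rates on $\Omega$ tell You how the candidate possibility distribution ranks the elements. Once this ranking is known, one more frame settles the matter.

**Proposition 3.4** *Let the focal sets of $m_0$ be among $C_1,\dots,C_n$, and let $v_i=i!$. Then $u$ and $v$ certify $m_0$.*

**Proof.** Let $\rho_s=v(C_s)/s$. For $i<s$ we have $v_i\le(s-1)!<\rho_s$, so deleting such elements from $C_s$ raises its mean weight. Therefore $g_s(A)=1/|A|-\rho_s/v(A)$ is positive when $s\in A\subsetneq C_s$, and it vanishes at $C_s$.

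Let $m$ have the same rates as $m_0$. Suppose the two agree on all sets not contained in $C_s$, which is trivially true for $s=n$. The two rates of $s$ then give
$$\sum_{s\in A\subseteq C_s}m(A)g_s(A)=m_0(C_s)g_s(C_s)=0.$$
So $m(A)=0$ whenever $s\in A\subsetneq C_s$, and $P^u(s)$ gives $m(C_s)=m_0(C_s)$. Thus $m$ and $m_0$ agree on all sets not contained in $C_{s-1}$, and downward induction finishes the proof. □

### 3.4 The size of the frames

The frames of Theorem 3.2 have exponentially many atoms, although only $n-1$ rates are asked on each. This cannot be avoided with a bounded number of fixed frames. The counting and random choice below follow the treatment of coin weighing by Erdős and Rényi (1963).

**Theorem 3.5** *If $t$ fixed frames with at most $N$ atoms each certify every consonant bba, then $t\ge n/\log_2(N+1)$. For $N\ge n^2$, the least such $t$ is $\Theta(1+n/\log N)$.*

**Proof.** If $(N+1)^t<2^n$, two distinct sets have the same weight in every frame. Neither contains the other. Deleting their intersection leaves disjoint nonempty sets $S$ and $T$ with equal weights in every frame. By (1), $\delta_{S\cup T}$ and $(\delta_S+\delta_T)/2$ have the same rates, so $\delta_{S\cup T}$ is not certified.

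For the upper bound let $R=\lfloor N/n\rfloor-1$. Then $R\ge\max(2,\sqrt N-2)$, so $\log R=\Theta(\log N)$. Put $e=\lceil2n/\log_2R\rceil$, and draw all entries of $v^1,\dots,v^e$ independently and uniformly from $\{1,\dots,R\}$.

For $A\ne B$, the linear form $v(A)/|A|-v(B)/|B|$ is nonzero. It therefore vanishes at all the $v^s$ with probability at most $R^{-e}\le4^{-n}$. There are fewer than $4^n$ pairs, so some choice satisfies the hypothesis of Lemma 3.1. The resulting $2e+1$ frames have at most $n(R+1)\le N$ atoms each. □

## 4 Approximate betting rates

### 4.1 Stable certification

Actual rates have limited precision. We say that two rate vectors $P$ and $Q$ are *within* $\varepsilon$ if they differ by at most $\varepsilon$ on every event. Equivalently, $\sum_i(Q(i)-P(i))^+\le\varepsilon$.

We compare two bba's by the normalized Hamming transport distance
$$d(m,m')=\min\frac{\mathbb E\,|A\triangle A'|}{n},$$
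where the minimum is over all joint laws of random sets $A$ and $A'$ with laws $m$ and $m'$. We also use the mean gap between the plausibilities of singletons,
$$\gamma(m,m')=\frac1n\sum_i|pl(i)-pl'(i)|.$$
Always $\gamma\le d$. Equality holds when both bba's are consonant, as one sees by cutting the two distributions at the same uniformly random level.

A family of frames *$(\varepsilon,\delta)$-certifies* $m_0$ if every bba $m$ whose rates are within $\varepsilon$ of those of $m_0$ on each frame satisfies $d(m,m_0)\le\delta$. A choice of frames, for all $n$ and all consonant $m_0$, is *stable* if for every $\delta>0$ this holds with some $\varepsilon>0$ independent of $n$ and $m_0$.

### 4.2 Two bets on the favourite

A stable test needs very little beyond the original experiment. Take an element of highest rate, which is fully possible under the candidate. Split it into $4n+1$ atoms, then into $8n+1$ atoms, and each time ask only for its own rate.

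The proof rests on the fact that a marginal vector of a convex game belongs to its core (Shapley, 1971). We use a quantitative form of this for a convex function of cardinality whose expectation the two bets measure.

**Theorem 4.1** *Let $m_0$ be consonant with $pl_0(1)=1$, and let*
$$f=(4n+1,1,\dots,1),\qquad f'=(8n+1,1,\dots,1).$$
*Let $m$ be a bba whose rates on $u$ are within $\varepsilon$ of those of $m_0$. Suppose also that its two rates $P^f(1)$ and $P^{f'}(1)$ differ from those of $m_0$ by at most $\varepsilon$. Then*
$$\gamma(m,m_0)\le64\,\varepsilon\qquad\text{and}\qquad d(m,m_0)\le25\sqrt\varepsilon.$$

**Proof.** Relabel $2,\dots,n$ so that the focal sets of $m_0$ are among the $C_s$. For $A=\{j_1<\dots<j_s\}$ let
$$\operatorname{inv}(A)=\sum_{r=1}^s(j_r-r).$$
This is nonnegative and vanishes only for $A=C_s$. With $A$ distributed by $m$, put
$$D=\frac1n\,\mathbb E\,\frac{\operatorname{inv}(A)}{|A|}.$$

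*Step 1: $D\le30\varepsilon$.* Let $M=4n$ and
$$\varphi(s)=\frac{2Ms}{2M+s}-\frac{Ms}{M+s}.$$
Then $\varphi(0)=\varphi'(0)=0$. With $z=s/M$,
$$M\varphi''(s)=\frac2{(1+z)^3}-\frac8{(2+z)^3}.$$
On $0\le z\le1/4$ this decreases from 1 to $128/125-512/729>4/13$. So $1/(13n)\le\varphi''\le1/(4n)$ on $[0,n]$.

Consequently the numbers $a_j=\varphi(j)-\varphi(j-1)$ lie in $[0,1/4]$ and satisfy $a_{j+1}-a_j\ge1/(13n)$. Writing $a(A)=\sum_{j\in A}a_j$, we get
$$a(A)-\varphi(|A|)=\sum_r(a_{j_r}-a_r)\ge\frac{\operatorname{inv}(A)}{13n}.\tag{5}$$

By (1),
$$\Delta:=\sum_ja_jP^u(j)-\frac{2M}{2M+1}P^{f'}(1)+\frac M{M+1}P^f(1)
=\mathbb E\,\frac{a(A)-\mathbf 1_{1\in A}\,\varphi(|A|)}{|A|}.$$
For $m_0$ the last expression is zero. So for $m$ we have $\Delta\le\varepsilon/4+2\varepsilon$. Since $\varphi\ge0$, (5) gives $\Delta\ge D/13$. Hence $D\le30\varepsilon$.

*Step 2: the bound on $\gamma$.* Let $L_j(P)=jP(j)+\sum_{i>j}P(i)$. Then
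$$L_j(P^u)=\mathbb E\,\frac{j\,\mathbf 1_{j\in A}+|A\setminus C_j|}{|A|}.$$
The fraction is at least $\mathbf 1_{j\in A}$. Its sum over $j$ is
$$\frac1{|A|}\sum_{i\in A}(2i-1)=|A|+\frac{2\operatorname{inv}(A)}{|A|}.$$
Therefore $\sum_j|L_j(P^u)-pl(j)|=2nD$. The same identity, applied to $m_0$ and its rates $P_0^u$, gives $L_j(P_0^u)=pl_0(j)$. Finally,
$$\sum_j|L_j(P^u)-L_j(P_0^u)|\le\sum_i(2i-1)\,|P^u(i)-P_0^u(i)|\le4n\varepsilon.$$
So $\gamma(m,m_0)\le2D+4\varepsilon\le64\varepsilon$.

*Step 3: the bound on $d$.* Let $m'$ be the law of $C_{|A|}$, which is consonant. Put $h=|A\setminus C_{|A|}|$. The set $A$ arises from $C_{|A|}$ by exchanging $h$ of its elements for $h$ elements greater than $|A|$. So $|A\triangle C_{|A|}|=2h$ and $\operatorname{inv}(A)\ge h^2$. By Cauchy–Schwarz,
$$d(m,m')\le\frac2n\,\mathbb Eh\le\frac2n\sqrt{\mathbb E\frac{h^2}{|A|}\cdot\mathbb E|A|}\le2\sqrt D.$$
Since $m'$ and $m_0$ are both consonant,
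$$d(m',m_0)=\gamma(m',m_0)\le d(m',m)+\gamma(m,m_0).$$
Thus $d(m,m_0)\le4\sqrt{30\varepsilon}+64\varepsilon$. This is at most $25\sqrt\varepsilon$ when $\sqrt\varepsilon\le1/25$. In the other case the claim holds because $d\le1$. □

The theorem says that a candidate which passes the test is nearly correct. A failure refutes only that candidate. If noise in the first rates made You pick the wrong favourite, the source may still be consonant.

### 4.3 One further frame

The two frames of Proposition 3.4 cannot be made stable, however the second one is chosen. A source with very precise evidence can imitate total ignorance on both.

**Theorem 4.2** *Let $0<\varepsilon<1$ and $r=\lceil4/\varepsilon\rceil$. For every frame $k$ there is a bba $m$, with all focal sets of size at most $2r^3$, whose rates on $u$ and on $k$ are within $\varepsilon$ of those of $\delta_\Omega$. In particular $d(m,\delta_\Omega)\ge1-2r^3/n$.*

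**Proof.** If $n\le2r^3$, take $m=\delta_\Omega$. Otherwise rescale so that $k(\Omega)=n$. Let $H=\{j:k_j>r^2\}$ and $L=\Omega\setminus H$, so that $|H|\le n/r^2$.

Deal the elements of $L$ cyclically, in order of decreasing weight, into $b=\lfloor n/r^3\rfloor$ piles. The piles are nonempty and their weights differ by at most $r^2$. So each pile $B$ satisfies
$$k(B)\ge k(L)/b-r^2,\qquad|B|\le\lceil n/b\rceil\le2r^3.$$
Give each pile $B$ the mass $k(B)/n$. For each $j\in H$, give the mass $k_j/n$ to the random set $\{j\}\cup R$, where $R$ is a uniformly random $r$-element subset of $\Omega$. This defines a bba $m$ with focal sets of the required size.

Consider the frame $k$. The piles give each $i\in L$ the rate $k_i/n$. Since $\mathbb E\,k(R)=r$, Jensen's inequality shows that each $j\in H$ has rate at least
$$\frac{k_j}n\cdot\frac{k_j}{k_j+r}\ge\Big(1-\frac1r\Big)\frac{k_j}n.$$
So the rates are within $1/r$ of those of $\delta_\Omega$.

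Now consider $u$. An element $i\in L$ receives from its pile $B$ the rate
$$\frac{k(B)}{n|B|}\ge\frac{k(L)-br^2}{n(n+b)}\ge\frac{k(L)-2n/r}{n^2}.$$
From the sets $\{j\}\cup R$ it receives at least
$$\frac{k(H)}n\cdot\frac rn\cdot\frac1{r+1}\ge\frac{k(H)-n/r}{n^2}.$$
So $P^u(i)\ge(1-3/r)/n$ on $L$. The rates are therefore within $3/r+|H|/n\le4/r\le\varepsilon$ of the uniform ones. □

### 4.4 Fixed frames

If the favourite is not known in advance, You can split every element in turn. By Theorem 4.1, the resulting $2n+1$ fixed frames are stable. We now show that this order is necessary, however large the frames may be.

The idea is to strip off the heaviest elements of all frames, layer by layer. On a given frame, a suitably random window of layers usually carries almost all or almost none of the remaining weight. In both cases the elements beyond the window can be thinned out with little effect on the rates. Windows of random position and random scale are a familiar device in prediction problems (Drucker, 2013).

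**Theorem 4.3** *For every $0<\varepsilon<1$ there is $c>0$ with the following property. For every $n$ and every nonempty family of at most $cn$ frames, there are a consonant bba $m_0$ and a bba $m$ such that:*

1. *their rates are within $\varepsilon$ on each frame of the family;*
2. *$pl_0(j)=1$ and $pl(j)=\varepsilon$ for at least $(1-\varepsilon)n$ elements $j$.*

*In particular $d(m,m_0)\ge\gamma(m,m_0)\ge(1-\varepsilon)^2$.*

**Proof.** Put
$$\eta=\frac{\varepsilon^2}4,\quad b=\ln\frac1\eta,\quad S=\Big\lceil\frac4\varepsilon\Big\rceil,\quad\Lambda=\Big\lceil\frac{4b}{\eta\varepsilon}\Big\rceil,\quad T=\Lambda^S,\quad c=\frac\varepsilon{2T}.$$
Let $U_0=\Omega$. Obtain $U_{\tau+1}$ from $U_\tau$ by deleting, for each frame, one element of largest weight in $U_\tau$. Each step deletes at most $cn$ elements, so $|U_{2T}|\ge(1-\varepsilon)n$.

Draw $\tau$ uniformly from $\{0,\dots,T-1\}$, and let $m_0$ be the law of $U_\tau$. It is consonant. Independently, draw $w$ uniformly from $\{1,\Lambda,\dots,\Lambda^{S-1}\}$, and let $W=U_\tau\setminus U_{\tau+w}$, which is nonempty. Form $A$ by adding to $W$ each element of $U_{\tau+w}$ independently with probability $\varepsilon$. Let $m$ be the law of $A$. Statement 2 holds for all $j\in U_{2T}$.

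Fix a frame $k$ of the family and condition on $(\tau,w)$. The rates of $\delta_{U_\tau}$ are $q_j=k_j/k(U_\tau)$ for $j\in U_\tau$. In two cases the conditional rates of $A$ are within $\varepsilon/2$ of $q$.

- Suppose $q(W)\ge1-\eta$. As $W\subseteq A\subseteq U_\tau$, each $j\in W$ has rate at least $q_j$. So the rates are within $\eta\le\varepsilon/2$ of $q$.
- Suppose $q(W)\le\eta$. The set $W$ contains a heaviest element of $U_\tau$, so every $q_j\le\eta$. Each $j\in U_\tau$ belongs to $A$ with probability at least $\varepsilon$, and $\mathbb E[q(A)\mid j\in A]\le\varepsilon+2\eta$. By Jensen's inequality, its rate is at least $q_j\varepsilon/(\varepsilon+2\eta)\ge q_j(1-\varepsilon/2)$.

Call $(\tau,w)$ *bad* if neither case applies. Statement 1 follows once we show that a bad pair has probability at most $\varepsilon/2$.

The function $\lambda(\tau)=-\ln k(U_\tau)$ is increasing, and a bad pair satisfies
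$$\eta<\lambda(\tau+w)-\lambda(\tau)<b.$$
Call $(\tau,w)$ *steep* if
$$\lambda(\tau+w)-\lambda(\tau)>\eta\qquad\text{and}\qquad\lambda(\tau+\Lambda w)-\lambda(\tau)<b.$$
For a given $\tau$, every bad $w$ other than the largest one is steep. So the probability of a bad pair is at most $1/S$ plus the probability of a steep pair.

Fix $w$. Since $\Lambda w$ divides $T$, the set $\{0,\dots,T-1\}$ splits into arithmetic progressions with $\Lambda$ terms and difference $w$. Consider a progression with a steep term, and let $\tau$ be its first such term. The intervals $[\tau',\tau'+w]$ of its steep terms $\tau'$ have disjoint interiors and lie in $[\tau,\tau+\Lambda w]$. The function $\lambda$ increases by more than $\eta$ on each of them, and by less than $b$ on the whole interval. So the progression has fewer than $b/\eta$ steep terms.

The probability of a bad pair is thus at most $1/S+b/(\eta\Lambda)\le\varepsilon/2$. □

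A stable choice of fixed frames must $(\varepsilon,1/2)$-certify every consonant bba for some $\varepsilon\le1/4$ independent of $n$. Since $(1-\varepsilon)^2>1/2$, it must contain more than $cn$ frames. This completes the table of the introduction.

## 5 Conclusion

On a single betting frame, a possibility distribution is a cautious reading of the rates. On several refinements it becomes a hypothesis that can be tested. With exact pignistic rates, a source is possibilistic precisely when three suitably chosen fixed frames elicit the same distribution. Agreement on two fixed frames is compatible with an error close to 1 when $n$ is large.

Limited precision makes the order of the questions matter. A fixed questionnaire needs a number of frames proportional to $n$ to give a guarantee independent of $n$. If the candidate is known first, the rates on $\Omega$ and two further bets on its favourite give such a guarantee, and $\Omega$ with one further frame does not.
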